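\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{Baba is You with a Two-Tile Hallway is Undecidable Under the Rules of Its First Level}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Baba is You Under the Rules of Its First Level}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[300]{Theory of computation~Problems, reductions and completeness}
\keywords{Baba is You, Undecidability, Block pushing, Uniform control}

\newcommand{\rl}[1]{\textsc{#1}}

\begin{document}
\maketitle

\begin{abstract}
Geller proved that \textit{Baba is You} is undecidable when an infinite hallway, two tiles tall, is attached to a finite level. That construction rewrites the rules during play and creates objects without bound. We show that neither feature is needed. Keep only the four rules of the game's first level, \rl{baba is you}, \rl{wall is stop}, \rl{rock is push} and \rl{flag is win}, and seal the text away. With a hallway of any fixed height of at least two, deciding whether a level can be won is RE-complete, even for a fixed, though large, number of Babas and rocks. Both the second row of the hallway and the use of more than one Baba are necessary. Under the same rules, the problem is PSPACE-complete when the hallway is one tile tall, and also when there is only one Baba.
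\end{abstract}

\section{Introduction}

Undecidability proofs for video games commonly store an integer as a number of objects, and so rely on some mechanism that produces objects indefinitely. This is the case for Braid \cite{braid} and for several Mario games \cite{mario}. Classical block-pushing puzzles have no such mechanism. On finite boards they lie in PSPACE, and many are complete for it \cite{push2f,checkable,push1}.

\textit{Baba is You} \cite{game} is a block-pushing game whose rules are sentences made of pushable words. Geller \cite{geller} showed that it is undecidable once an infinite, initially empty hallway of height two is added to the level, a problem called \rl{baba+2}. Abel and Hendrickson \cite{universal} later obtained undecidability on $8\times17$ levels that may hold any number of objects. Both proofs create objects without bound, using words that the player meets well after the start of the game.

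We ask whether the hallway needs any of those words. The first level of the game has four rules, which say that the player controls Baba, walls block movement, rocks can be pushed, and reaching the flag wins. Under these rules nothing is created, destroyed or transformed, and nothing moves by itself.

\begin{definition}
For $h\ge1$, an instance of \rl{basic+}$h$ is a finite rectangular level together with an empty hallway of height $h$ that extends infinitely far from its right side. The level contains walls, rocks, Babas and one flag, initially on distinct tiles. Its only text spells \rl{baba is you}, \rl{wall is stop}, \rl{rock is push} and \rl{flag is win}, and is enclosed by walls. The question is whether some finite sequence of moves brings a Baba to the flag.
\end{definition}

With one Baba and no hallway, this is the classical puzzle Push-$*$-F \cite{push2f}. When there are several Babas, they all obey every move.

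\begin{theorem}\label{thm:main}
The problems \rl{basic+}$h$ have the following complexity.
\begin{enumerate}
\item[(a)] For every $h\ge2$, \rl{basic+}$h$ is RE-complete. This remains true when the numbers of Babas and rocks are fixed at suitable constants depending only on $h$.
\item[(b)] \rl{basic+}$1$ is PSPACE-complete.
\item[(c)] For every $h\ge1$, \rl{basic+}$h$ restricted to levels with one Baba is PSPACE-complete.
\end{enumerate}
\end{theorem}

Every instance of \rl{basic+}$2$ is an instance of \rl{baba+2}, so part (a) strengthens Geller's theorem. By part (b), height two is exactly where undecidability begins for these rules.

Section 2 reviews earlier work and fixes the mechanics. Section 3 proves part (a), and Section 4 proves parts (b) and (c).

\section{Background}

\subsection{Earlier constructions}

Geller \cite{geller} reduces from the Post correspondence problem. Strings of objects are copied with \rl{more}, sent into the hallway with \rl{move}, and compared with \rl{open} and \rl{shut}, while rules are repeatedly formed and broken. Abel and Hendrickson \cite{universal} build a universal counter machine in a bounded area, which is possible only because the number of objects is unbounded. An earlier sketch by Rodriguez \cite{rodriguez} simulates Rule 110 on an infinite grid, and also creates objects and changes rules. None of these methods of storage is available in \rl{basic+}$h$.

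We do borrow ideas from elsewhere. Objects that all receive the same command are studied in the tilt models of motion planning \cite{particles}, and Fekete et al.\ \cite{tilt} simulate finite automata with such objects in a model where they slide until blocked. Our control gadgets serve a similar purpose for single steps. We allow the player to break these gadgets and check them all at the end, an idea taken from the checkable gadgets of Ani et al.\ \cite{checkable}. The proof of part (b) adapts the hill-cutting argument for one-counter automata \cite{vp}.

\subsection{Movement and counter machines}

A move is one of the four directions $U,D,L,R$. Waiting has no effect under our rules. We treat the border of the level and of the hallway as wall.

Suppose the player chooses direction $d$. For a Baba on tile $t$, let $t+d,\dots,t+kd$, where $k\ge0$, be the maximal run of rocks in front of it. The Baba is \emph{blocked} if $t+(k+1)d$ is a wall. All unblocked Babas, and all rocks in their runs, then advance one tile. Babas are neither \rl{stop} nor \rl{push}, so they obstruct nothing. In particular, a rock can be pushed onto a blocked Baba. All our statements refer to this movement rule.

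A \emph{two-counter machine} has nonnegative counters $c_1,c_2$ and finitely many states, including a start state and a halting state. Every nonhalting state carries an instruction of one of two forms:
\begin{itemize}
\item increment $c_j$ and go to $q$;
\item if $c_j=0$, go to $q$, and otherwise decrement $c_j$ and go to $q'$.
\end{itemize}
By Minsky's theorem \cite[Chapter 14]{minsky}, there is such a machine $M$ for which the set of $n$ such that $M$ halts from $(c_1,c_2)=(n,0)$ is RE-complete. We fix this $M$.

\section{The reduction}

We take $h=2$ until the end of this section. The hallway occupies rows $0$ and $1$, with row $1$ on top. We prolong it leftwards into the level and call the whole corridor the \emph{track}. The track holds one Baba, the \emph{worker}, and six rocks in row $1$. These rocks can never leave row $1$, because there is wall above it.

The counters are stored in the distances between the rocks. For example, the following arrangement represents $(c_1,c_2)=(0,2)$.

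\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
rocks & 1, 2 & 2, 3 & 3, 4 & 4, 5 & 5, 6\\
\hline\hline
distance & $2+128$ & $4+128\cdot\mathbf{0}$ & $8+128$ & $16+128\cdot\mathbf{2}$ & $32+128$\\
\hline
\end{tabular}
\end{center}

The difficulty is that the rest of the level cannot tell where the worker is. We let the player send it any distance, and then force a fixed sequence of moves that ends with $U$. The sequence is designed so that a rock holds the worker down in row $0$ only if the player chose the right place. The worker must then return without changing rows and show that it is in row $0$.

We first describe these sequences, then the gadgets that force them, and then the inspection of the returning worker.

\subsection{Moving the counters}

For $u\ne v$, the \emph{stroke} $[u\to v]$ is the following manoeuvre. The worker walks along row $0$ to column $u$, moves $UU$, walks to column $v$, and moves $DD$. On its way from $u$ to $v$ it may go back and forth, but it stays between these columns.

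If column $u$ holds a rock, the worker stays in row $0$ and the stroke moves nothing. Otherwise, the stroke clears all columns from $u$ to $v$ inclusive, by pushing their rocks just past $v$. Strokes will be made far enough from the left end of the track that these pushes are never blocked.

A \emph{probe} is a list of strokes followed by $UU$ in a specified final column. It \emph{succeeds} if that column then holds a rock, so that the worker remains in row $0$. All columns of a probe are measured from an \emph{origin}, which the player chooses. Let $N=128$. We use the following probes.

\begin{center}
\begin{tabular}{|l|l|c|}
\hline
probe & strokes & final column\\
\hline\hline
$\mathrm{test}(k)$, $k>0$ & $[k\to-1]$ & $0$\\
\hline
$\mathrm{advance}(k)$, $k>N+2$ & $[k\to-2]$, $[0\to N+1]$, $[-1\to N-1]$ & $N$\\
\hline
$\mathrm{advance}(k)$, $k<-2$ & $[k\to N+2]$, $[0\to N+1]$, $[-1\to N-1]$ & $N$\\
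\hline
\end{tabular}
\end{center}

Within each probe, the listed columns are distinct, and one of them is $0$.

\begin{lemma}\label{lem:probe}
Let $\mathrm{test}(k)$ or $\mathrm{advance}(k)$ be carried out with origin $x$. It fails unless columns $x$ and $x+k$ both hold rocks at the start. If they do, $\mathrm{test}(k)$ succeeds and moves nothing, while in $\mathrm{advance}(k)$ only the last stroke can move anything. If column $x-1$ is also empty, $\mathrm{advance}(k)$ succeeds and pushes the rock at $x$ to $x+N$, driving any rocks in the way ahead of it.
\end{lemma}

\begin{proof}
If $x+k$ is empty, the first stroke clears an interval that contains all later strokes and the final column, so the probe fails. Otherwise the first stroke does nothing. This settles $\mathrm{test}(k)$.

For $\mathrm{advance}(k)$, suppose next that $x$ is empty. The second stroke clears $[x,x+N+1]$, the third moves nothing, and the probe fails. If $x$ holds a rock, the second stroke does nothing. The third then pushes that rock to $x+N$, provided that $x-1$ is empty.
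\end{proof}

In particular, a successful probe never moves a rock to the left.

Say that rocks in columns $x_1<\dots<x_6$ have \emph{spacing} $(g_1,\dots,g_5)$, with integers $g_i\ge0$, if
\[
x_{i+1}-x_i=2^i+Ng_i\qquad(1\le i\le5).
\]
They \emph{encode} $(c_1,c_2)$ if their spacing is $(1,c_1,1,c_2,1)$.

\begin{lemma}\label{lem:program}
There is a finite directed graph $P$, with a start vertex, a halting vertex and a probe on each edge, that has the following property. Suppose the rocks encode $(n,0)$. Then $M$ halts from $(n,0)$ if and only if, for some walk from the start vertex to the halting vertex and some choice of origins, all the probes along the walk succeed.
\end{lemma}

\begin{proof}
For any spacing, $x_j-x_i\equiv2^j-2^i\pmod N$. The thirty integers $2^j-2^i$ with $i\ne j$ are distinct and have absolute value at most $62$, so they are distinct modulo $N$. The residue of $k$ therefore determines which two rocks can lie at $x$ and $x+k$. Also, all six columns have the same parity, so the column to the left of each rock is empty.

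It follows that $\mathrm{test}(4)$ can succeed exactly when $c_1=0$, and $\mathrm{test}(16)$ exactly when $c_2=0$.

For $i\in\{1,3,5\}$, let $S_i$ be the sequence
\[
\mathrm{advance}(-2^i-N),\qquad \mathrm{test}(2^{i+2}+N),\qquad \mathrm{advance}(2^i+2N),
\]
with the test omitted when $i=5$. Apply $S_i$ to rocks that encode $(c_1,c_2)$. The first probe succeeds exactly at origin $x_{i+1}$, and moves rock $i+1$ right by $N$.

If $i=5$ or $g_{i+1}>0$, this touches no other rock. The test, if present, succeeds exactly at origin $x_{i+2}$. The last probe succeeds exactly at origin $x_i$, and moves only rock $i$, again by $N$.

If $i\in\{1,3\}$ and $g_{i+1}=0$, the first probe also pushes rock $i+2$ to column $x_{i+1}+N+1$, and does not touch rock $i+3$. Rock $i+2$ now differs in parity from the other five, which have kept their residues modulo $N$. No two rocks are then at distance $2^{i+2}+N$, so the test fails at every origin.

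Thus a successful $S_1$, $S_3$ or $S_5$ adds $(-1,0)$, $(1,-1)$ or $(0,1)$ to the counters, respectively, and each can succeed exactly when the result is nonnegative. We increment $c_1$ by $S_5S_3$ and $c_2$ by $S_5$. We decrement $c_1$ by $S_1$ and $c_2$ by $S_3S_1$. To obtain $P$, take the state graph of $M$ and replace each increment, decrement and zero branch by the corresponding path of probes.
\end{proof}

\subsection{Restricting the moves}

A \emph{guard} is a Baba alone in a finite walled chamber, together with a set of \emph{forbidden pairs} $(t,d)$, where $t$ is a tile of the chamber and $t+d$ is a wall. A move $d$ is \emph{legal} if no guard stands on a tile $t$ with $(t,d)$ forbidden. A sequence is legal if each of its moves is. Section~\ref{sec:level} adds the mechanism that punishes illegal moves.

That mechanism needs each forbidden pair to be \emph{exposed}. This means that the ray $t+d,t+2d,\dots$ avoids the chamber, and that no chamber tile other than $t$ is adjacent to it.

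We describe the allowed sequences with a finite control. Fix an integer $K$ and call $0,\dots,K$ \emph{addresses}. Some addresses are labelled $U$, some are labelled $D$, and the rest have no label. A \emph{chart} is a finite directed graph with the following data.
\begin{itemize}
\item Every node is \emph{low} or \emph{high}, and one low node is the start node.
\item The edges carry distinct labelled addresses. An edge leads from a low node to a high one if its label is $U$, and from a high node to a low one if its label is $D$.
\item Every node has a \emph{range}, which is an interval of addresses containing those of its incident edges.
\end{itemize}

A \emph{control} is a finite list of charts, the first of which uses every labelled address. It keeps a current node in each chart, initially the start node. It also keeps a current address $a$, which initially lies in the ranges of all the start nodes. It permits two kinds of action.
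\begin{itemize}
\item A \emph{step} is a move $L$ or $R$, which changes $a$ to $\max(a-1,0)$ or $\min(a+1,K)$, respectively. The new address must lie in the range of every current node.
\item A \emph{turn} is a pair of moves $XX$, where $X$ is the label of $a$. In every chart that uses $a$, the edge carrying $a$ must leave the current node, and the turn follows that edge.
\end{itemize}

\begin{lemma}\label{lem:control}
For every control there is a finite set of guards, with all forbidden pairs exposed, whose legal sequences are exactly the prefixes of permitted sequences of steps and turns.
\end{lemma}

\begin{figure}[ht]
\begin{verbatim}
        address        0 1 2 3 4 5 6 7 8 9
        active rail    # # < . . . . > # #
        rungs          # # # . # # . # # #
        resting rail   . . . . . . . . . .
                       # # # # # # v # # #
\end{verbatim}
\caption{The chamber of a high node with range $[3,6]$ that is entered at address $3$ and left at address $6$, for $K=9$. Dots are floor and everything else is wall. The three arrows mark the forbidden moves.}\label{fig:guard}
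\end{figure}

\begin{proof}
A \emph{rail} is a horizontal strip of tiles indexed by an interval of addresses. We use three kinds of guard.
\begin{itemize}
\item The \emph{height guard} lives in a vertical strip of three tiles. On the middle tile, $L$ and $R$ are forbidden.
\item The \emph{address guard} lives on a rail $[0,K]$. At each address, every vertical move other than the label of that address is forbidden.
\item Each node $v$, with range $[\alpha,\beta]$, has a guard as in Figure~\ref{fig:guard}. Its chamber has a \emph{resting rail} $[0,K]$ and an \emph{active rail} $[\alpha,\beta]$. The active rail is two rows above the resting rail if $v$ is high, and two rows below if $v$ is low. A one-tile \emph{rung} joins the rails at the address of each edge incident with $v$. On the active rail, $L$ is forbidden at $\alpha$ unless $\alpha=0$, and $R$ is forbidden at $\beta$ unless $\beta=K$. On the resting rail, at the address of each edge leaving $v$, the label of that address is forbidden.
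\end{itemize}
The forbidden moves on a resting rail point away from the active rail, and all rungs lie within $[\alpha,\beta]$. Hence every forbidden pair is exposed.

We place the guards so that the following invariant holds initially, and show that it holds after every action. All guards except the height guard are on rails at address $a$. The guard of $v$ is on its active rail exactly when $v$ is current. The height guard is at the bottom of its strip if the current node of the first chart is low, and at the top otherwise.

Under the invariant, a horizontal move is legal exactly when it is a permitted step, and such a move preserves the invariant.

A vertical move $X$ is legal exactly when $a$ has label $X$ and the source of every edge carrying $a$ is current. This is the condition for a turn. Such a move takes the guards of both ends of each of these edges onto rungs, and takes the height guard to its middle tile. The other guards have no rung at $a$ and stay still.

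Now the height guard forbids $L$ and $R$, the address guard forbids the opposite of $X$, and no guard forbids $X$. The second $X$ is therefore the only legal move. It takes each source guard to its resting rail and each target guard to its active rail, which restores the invariant.
\end{proof}

\subsection{Inspecting the worker}

We now specify the control. Label the addresses $0,3,5,8$ with $D$ and the addresses $2,6,7,9$ with $U$. For each edge $e$ of $P$, choose an offset $o_e$ and give each listed column $c$ of its probe the address $o_e+c$. Choose the offsets so that all these addresses are distinct and at least $10$. Label the starts of strokes and the final columns with $U$, and the ends of strokes with $D$. Let $K$ exceed every labelled address. The initial address is $5$.

The first chart has a low start node \textsf{out} with range $[5,K]$, and high nodes \textsf{back} and \textsf{done} with range $[0,K]$. They are joined as follows.
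\begin{itemize}
\item For each edge of $P$, a path from \textsf{out} to \textsf{back} carries the addresses of its probe in order.
\item A path from \textsf{back} to \textsf{out} carries the addresses $0,2,3,6,8,7,5$ in this order.
\item An edge from \textsf{out} to \textsf{done} carries the address $9$.
\end{itemize}
The range of each interior node of these paths is the interval between the addresses of its two edges.

The second chart remembers the position in $P$. Its low nodes are the vertices of $P$, with the same start. Each edge of $P$ is subdivided by a high node, and its two halves carry the first two addresses of its probe. One more edge, with address $9$, leads from the halting vertex to a new high node. All ranges in this chart are $[0,K]$.

\begin{figure}[ht]
\begin{verbatim}
   column   0 1 2 3 4 5 6 7 8 9 10
   row  1   # # # . . . . . . . .    track continues
   row  0   . . . . . W . . . . .    track continues
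   row -1   . . . # # # # # # # #
   row -2   . o o o o . . . * * *    fuse continues
   row -3   # # # # # . . . . # #
   row -4   . . . . . S . . . . .    rail continues to column K
\end{verbatim}
\caption{The inspection gadget, with wall above, below and to the left. The Babas \texttt{W} and \texttt{S} are the worker and the sentry. Both \texttt{o} and \texttt{*} are rocks.}\label{fig:inspect}
\end{figure}

The left end of the track is shown in Figure~\ref{fig:inspect}. The four rocks marked \texttt{o} form the \emph{piston}. A further Baba, the \emph{sentry}, starts on a rail $[0,K]$ in row $-4$. We declare one more kind of move illegal, namely $R$ while the sentry is at $(7,-2)$. Legal play then never moves the rocks marked \texttt{*}.

Call the level \emph{ready} if the first chart is at \textsf{out}, the address is $5$, the worker, sentry and piston are as in Figure~\ref{fig:inspect}, and the six track rocks lie beyond column $K$. A \emph{round} is a sequence of steps and turns that begins with the level ready and ends with the next turn into \textsf{out}.

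\begin{lemma}\label{lem:round}
Suppose that the level is ready and the second chart is at a vertex $q$ of $P$.
\begin{enumerate}
\item[(a)] Every legal round successfully carries out the probe of an edge $e$ leaving $q$, and moves the track rocks in no other way. It ends with the level ready and the second chart at the head of $e$.
\item[(b)] If the probe of an edge leaving $q$ would succeed with origin $x$, then some legal round carries it out with origin $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ be the worker's column minus the current address. Initially $b=0$. While the first chart is at \textsf{out}, the worker is in row $0$, and $b$ changes only when $R$ is played at address $K$, which increases it by one. The player can therefore leave \textsf{out} with any $b\ge0$.

The first chart then follows the path of some edge $e$, and the second chart ensures that $e$ leaves $q$. The ranges inside this path lie in $[10,K-1]$. The worker stays in columns at least $10$, where pushing six rocks cannot bring it up against the wall at $(2,1)$. So $b$ is constant, and the worker carries out the probe of $e$ with origin $o_e+b$. An origin at which the probe succeeds holds a rock, so it exceeds $K>o_e$ and is available to the player.

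The first chart is now at \textsf{back}, and only horizontal moves are possible until the turn at address $0$. If the probe succeeded, the worker is in row $0$ and touches no rock. Enough moves $L$ then bring it to $(0,0)$ with address $0$. If the probe failed, the worker is in row $1$ and cannot reach $(0,0)$.

The sentry's rail has openings only in columns $5$ to $8$. So the sentry stays on the rail, in the column given by the address, until the turn at $6$. We distinguish two cases.

\emph{Case 1: the worker is at $(0,0)$ when the turn at $0$ begins.} Both Babas then stay in the column given by the address, and the ranges force the following events.
\begin{enumerate}
\item $DD$ at $0$ takes the worker to $(0,-2)$. Walking to address $2$ pushes the piston to columns $3$ to $6$.
\item $UU$ at $2$ returns the worker to row $0$, and $DD$ at $3$ moves neither Baba. The worker spends the rest of the round on the track in columns $3$ to $8$, away from the rocks.
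\item $UU$ at $6$ takes the sentry only to $(6,-3)$, because the piston rock above it is backed by a wall. The sentry walks along row $-3$, and $DD$ at $8$ returns it to its rail.
\item $UU$ at $7$ takes the sentry to $(7,-2)$. The range is now $[5,7]$, and walking to address $5$ pushes the piston back to columns $1$ to $4$.
\item $DD$ at $5$ takes the sentry to $(5,-4)$ and the worker to $(5,0)$.
\end{enumerate}
All these moves are legal. The successful probe moved no rock to the left, so the level is ready again.

\emph{Case 2: the worker is elsewhere when the turn at $0$ begins.} The piston rests on walls, so it can be moved only by a Baba in row $-2$. While it is at rest, the worker can enter that row only by moving down in column $0$. This does not happen during the turn at $0$. Nor does it happen during the turn at $3$: the move just before that turn is $R$, which leaves the worker outside column $0$. The piston is therefore still in columns $1$ to $4$ at the turn at $6$, which takes the sentry to $(6,-2)$. Before the next turn, the address must pass from $7$ to $8$. That step is illegal, so the round cannot be completed legally.

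Every legal round thus falls under Case 1, which the player can reach exactly when the probe succeeds.
\end{proof}

\subsection{Assembling the level}\label{sec:level}

One last Baba, the \emph{runner}, starts at address $5$ on its own rail $[0,K]$. There is a single rung above address $9$, and above that rung is the first tile of the \emph{route}. The route $\rho_1,\dots,\rho_m$ is a corridor of width one that runs to the right, turns once, and runs upwards. It ends at the flag, which lies in row $-2$, well to the right of column $K$. See Figure~\ref{fig:level}.

\begin{figure}[ht]
\begin{verbatim}
   [inspection]========== track ======================= hallway
   [  gadget  ]**************************F
                                         .
                          [guard]********.
                                         .********[guard]
                   [guard]               .
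                      *                  .
         .................................
         .                    *
   [runner's rail]         [guard]
\end{verbatim}
\caption{The whole level, not to scale. Dots mark the runner's rung and the route, stars mark fuses, and \texttt{F} is the flag.}\label{fig:level}
\end{figure}

For each forbidden pair $(t,d)$ of each guard from Lemma~\ref{lem:control}, make a separate copy of that guard and its chamber. In this copy, replace an initial segment of the ray $t+d,t+2d,\dots$ by a line of rocks, called a \emph{fuse}. Make the fuse long enough to extend several tiles beyond the bounding box of the chamber. Its last tile is its \emph{tip}.

Position each copy so that the tile just beyond its tip belongs to the route. Vertical fuses meet the horizontal leg, from above or below, and horizontal fuses meet the vertical leg, from either side. The rocks marked \texttt{*} in Figure~\ref{fig:inspect} form the sentry's fuse, whose tip is immediately to the left of the flag.

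By making both legs long enough, we keep the copies away from one another, from the corner, from the runner's rail and from rows $-4$ to $1$. Each route tile then meets at most one fuse, and each tip has walls on both sides of it.

Place six rocks on the track, beyond column $K$, so that they encode $(n,0)$. Enclose everything in a rectangle, extend the track to its right side, and attach the hallway there. Write the four rules in an unused area and fill all remaining tiles with walls.

During legal play no fuse moves, and all copies of a guard behave alike. The first illegal move pushes at least one fuse, which puts a rock on the route. After that the guards may behave in unintended ways, so the next lemma makes no assumption about them.

\begin{lemma}\label{lem:jam}
If the first illegal move is made while the runner has not yet left its rail, the level can no longer be won.
\end{lemma}

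\begin{proof}
Call a position \emph{jammed} if there is a rock on the route and, with $\rho_i$ the last route tile holding a rock, the following conditions hold.
\begin{enumerate}
\item[(i)] There is no Baba on $\rho_i,\dots,\rho_m$.
\item[(ii)] Every tip adjacent to one of $\rho_{i+1},\dots,\rho_m$ holds a rock and no Baba.
\end{enumerate}
The position just after the first illegal move is jammed. By (i), it suffices to show that any move from a jammed position gives a jammed position.

A rock moves only if the tile behind it holds a Baba or a rock and the tile ahead of it is not a wall. So the rock on $\rho_i$ cannot move at all if $\rho_i$ is the corner or the flag tile. Elsewhere it cannot move sideways, because one side is a wall, and it cannot move backwards, because $\rho_{i+1}$ holds neither a Baba nor a rock. It therefore stays or advances. Let $\rho_{i'}$, with $i'\ge i$, be the last route tile holding a rock after the move.

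By (i) and (ii), the only tile among $\rho_i,\dots,\rho_m$ that a Baba can enter during this move is $\rho_i$. Entering it pushes its rock forwards, in which case $i'>i$. So (i) still holds.

Now consider a tip adjacent to $\rho_j$ with $j>i'$. Its rock did not move sideways, because of the walls. It did not move away from the route, because nothing on $\rho_j$ could push it. It did not move onto the route, because $j>i'$. So it stayed, and no Baba entered its tile. Hence (ii) still holds.
\end{proof}

\subsection{Proof of correctness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The problem is in RE, since we can enumerate and simulate all finite sequences of moves. The level above is computable from $n$. Only the positions of the track rocks and the width of the rectangle depend on $n$, so the numbers of Babas and rocks are constant. We show that the level can be won if and only if $M$ halts from $(n,0)$.

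Suppose that $M$ halts. By Lemmas~\ref{lem:program} and~\ref{lem:round}(b), some sequence of legal rounds brings the second chart to the halting vertex. The player then steps to address $9$ and turns, which takes the runner to $\rho_1$. Both current ranges are now $[0,K]$ and the sentry is on its rail, so $R$ remains legal however often it is played. The player uses it to bring the runner to the corner, with the route still free of rocks.

The player now repeats $U$. These moves may push vertical fuses, but those meet the horizontal leg, behind the runner. No object changes column, so no rock enters the vertical leg, and the runner reaches the flag.

Conversely, consider a winning play. As long as all moves are legal, only the runner can enter the route. By Lemma~\ref{lem:jam}, the runner must therefore leave its rail, and all moves up to and including that one are legal. Until then the runner is at the current address, so that move begins a turn at address $9$. Such a turn requires the first chart to be at \textsf{out} and the second to be at the halting vertex. The preceding play consists of legal rounds followed by some steps. By Lemma~\ref{lem:round}(a), the rounds trace a walk in $P$ from the start vertex to the halting vertex on which every probe succeeds. By Lemma~\ref{lem:program}, $M$ halts.

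For $h>2$, we stretch the construction vertically.
\begin{itemize}
\item A turn consists of $h$ equal moves, and every rung has $h-1$ tiles.
\item The height guard has a strip of $h+1$ tiles, with $L$ and $R$ forbidden on every interior tile.
\item Rows $-1$ and $-3$ of Figure~\ref{fig:inspect} are each replaced by $h-1$ copies.
\item In every copy of row $-1$ except the lowest, the walls from column $10$ onwards are removed. From there on the track has height $h$.
\end{itemize}
The proofs of Lemmas~\ref{lem:control} and~\ref{lem:jam} are unchanged, apart from the length of a turn. Probes take place in columns at least $10$. There, $U^h$ brings the worker to row $0$ if its column holds a rock and to row $1$ otherwise, while $D^h$ brings it to a row without rocks. Strokes and probes therefore have the same effects as before. At \textsf{out} the worker is still in row $0$, since each round begins with it at $(5,0)$. In the inspection gadget, the piston lies $h$ rows below row $0$ and $h$ rows above the sentry's rail, and it keeps the walls immediately above and below it. Both cases of Lemma~\ref{lem:round} hold as before, and so does the rest of the proof.
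\end{proof}

\section{The decidable cases}

In Push-$*$-F, one robot on a finite grid with fixed walls may push any number of unit blocks at once and must reach a given tile. Deciding whether it can do so is PSPACE-complete \cite{push2f}. Walling off the hallway therefore gives the hardness claims in parts (b) and (c) of Theorem~\ref{thm:main}. It remains to prove membership in PSPACE. Throughout this section, $r$ is the number of rocks.

\subsection{Narrowing the hallway}

Let $h=1$. Several Babas can still carry rocks far into the hallway and bring them back. We show that the exact places where they leave the rocks do not matter.

The \emph{core} consists of the rectangle and the first $r+1$ hallway tiles, and the \emph{tail} is the rest of the hallway. A horizontal move never blocks a Baba in the tail, since its run of rocks cannot reach a wall. A vertical move changes nothing in the hallway.

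A tile is \emph{visible} if it is in the core or holds a Baba. The \emph{gap} of a Baba in the tail is the maximal, possibly empty, run of invisible tiles immediately to its left. The \emph{summary} of a position records the locations and contents of the visible tiles and the number of rocks in each gap. We give the locations in the tail by listing the lengths of the gaps.

\begin{lemma}\label{lem:summary}
The summary after a move is determined by the move and the summary before it. Moreover, suppose the length of one gap is changed from one value greater than $r$ to another. Then the only change in the next summary is that the length of this gap changes by the same amount.
\end{lemma}

\begin{proof}
This is clear for vertical moves, so consider a horizontal move. Only Babas in the core can be blocked, and the core determines which of them are. A push is transmitted across a gap exactly when the gap is full of rocks, which the summary tells us. So the summary determines which rocks on visible tiles move, and whether a rock enters the core from the tail. This gives the new contents of the core and the new positions of all Babas.

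Consider a Baba that ends the move in the tail. It has moved one tile. Rocks strictly to its left remain strictly to its left, and likewise on the right, since it pushes any rock whose tile it enters. A rock on its own tile either moves with it or is left behind, and we have already determined which. We thus know how many rocks lie on, and to the right of, each visible tile of the tail. Together with the core and the total $r$, this gives the number of rocks in each gap.

Apart from locating the Babas, this computation uses the length of a gap only to decide whether the gap is full and whether its Baba leaves the tail. Neither happens when the length exceeds $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The \emph{type} of a summary is obtained by replacing each gap length $\ell$ by $\min(\ell,r+1)$. The number $Q$ of types is at most exponential in a polynomial of the input size. We claim that in a shortest winning play, every gap has length at most $r+1+Q(Q+1)$.

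Suppose instead that at time $\tau$ the gap of a Baba $B$ has a greater length $\Gamma$. Consider the stay of $B$ in the tail that contains $\tau$. Its gap has length zero when it enters, and again just before it leaves, if it does leave. Since all Babas in the tail move together, the gaps to the right of $B$ keep their lengths throughout this stay. The length of the gap of $B$ changes by at most one per move. It changes only if the tail has no Baba to the left of $B$ either before or after that move.

For $r+1\le\ell<\Gamma$, let $s_\ell$ be the last time before $\tau$ at which the gap of $B$ has length $\ell$. Let $t_\ell$ be the first such time after $\tau$, if there is one. At these times the tail has no Baba to the left of $B$.

There are more than $Q(Q+1)$ values of $\ell$. So for some $\ell<\ell'$, the types at $s_\ell$ and $s_{\ell'}$ agree, and either the types at $t_\ell$ and $t_{\ell'}$ agree or neither time exists. In each of these pairs, the two summaries differ only in the length of the gap of $B$.

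Delete the moves between $s_\ell$ and $s_{\ell'}$, and those between $t_{\ell'}$ and $t_\ell$ if these times exist. From $s_{\ell'}$ until $t_{\ell'}$, or until the end of the play, the gap originally had length at least $\ell'$. By Lemma~\ref{lem:summary}, these moves now produce the same summaries, except that the gap is shorter by $\ell'-\ell$. The new play therefore either wins at the end of these moves, or arrives at the summary of time $t_\ell$ and goes on to win as before. It is shorter, which is a contradiction.

With gap lengths written in binary, the summaries of a shortest winning play thus have polynomial size. A nondeterministic algorithm can guess the moves and maintain the summary in polynomial space. Savitch's theorem \cite{savitch} completes the proof.
\end{proof}

\subsection{Playing with one Baba}

A lone Baba loses nothing by having fewer rocks in its way, so it never needs to retrieve a rock from the hallway. Number the columns of the hallway $1,2,\dots$ from the left.

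\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take a winning play and omit its blocked moves. We construct a second play in which Baba never passes column $1$ of the hallway. After each original move, the following conditions will hold.
\begin{enumerate}
\item[(i)] The two Babas are on the same tile, unless the original is beyond column $1$. In that case the second is in column $1$ of the same row.
\item[(ii)] Every tile of the rectangle that holds a rock in the second play also holds one in the original.
\item[(iii)] The second play has no rock in column $1$.
\end{enumerate}
Observe that the only tile that can cease to hold a rock during a move is the tile that Baba enters.

If the original Baba moves between two hallway tiles, the second play copies the move if it is vertical and skips it otherwise. All three conditions are preserved.

In every other case, the two Babas start on the same tile $t$, and the second play copies the move $d$. Let its run of rocks be $t+d,\dots,t+kd$. By (iii) this run lies in the rectangle, so by (ii) it is an initial part of the original run. The move is therefore not blocked. Afterwards $t+d$ holds no rock in either play, and if $k\ge1$ then $t+(k+1)d$ holds a rock in both. So (i) and (ii) hold.

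Condition (iii) fails only if $k\ge1$, $d=R$ and $t+(k+1)d$ is in column $1$. In that case the second play adds the moves $R^kL^k$. Baba walks to column $1$, pushing the rocks beyond it, and returns along the cleared row. This restores (iii) and preserves (i) and (ii).

By (i), the second play wins. Its Baba never passes column $1$, so no rock passes column $r+1$. It therefore suffices to search a board of polynomial size, which can be done in polynomial space by Savitch's theorem.
\end{proof}

\section{Conclusion}

With Geller's hallway and a fixed number of Babas and rocks, the rules of the first level already make \textit{Baba is You} undecidable. Under these rules, decidability returns if the hallway loses a row or the level has only one Baba.

In our reduction, the counters need only one Baba and six rocks. The finite control uses many more, since it has a separate Baba for every forbidden pair, and we have not tried to reduce their number. The least number of Babas for which \rl{basic+}$2$ is undecidable remains open. In particular, we do not know whether two suffice.

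\end{document}
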